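# Large Moduli in Presburger Arithmetic and Multi-Party Campaigning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koutecký and Talmon compute strategies for competing bribers by proving that convex minimization over a Presburger formula is fixed-parameter tractable in its length and its largest coefficient, where every modulus counts as a coefficient. We ask whether the moduli need to be counted, and answer this for every pattern of divisibilities among them. Our formulas are short and have small coefficients, their constants and moduli are arbitrary, and we optimize within a given box.

If the moduli form a divisibility chain, convex minimization remains fixed-parameter tractable. If each modulus is incomparable with at most one other, decision and linear minimization are fixed-parameter tractable. However, already for two moduli, convex minimization is NP-hard, and the parameter dependence of decision cannot be elementary unless P = NP. Under every other pattern, sentences of bounded length are hard for any prescribed level of the polynomial hierarchy. As an application, campaigning between two bribers under Hamilton's apportionment method is fixed-parameter tractable in the numbers of parties and rounds, for any house size.

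## 1 Introduction

In the campaigning model of Koutecký and Talmon [12], bribers take turns in changing votes, and the election is evaluated after the last round. The existence of a winning strategy is a statement of Presburger arithmetic (PA). Its atoms, $\mathbf a\mathbf x\le b$ and $\mathbf a\mathbf x\equiv b \pmod m$, contain three kinds of numbers: *coefficients* $\mathbf a$, *constants* $b$, and *moduli* $m$. The central observation of [12] is that the constants of a short formula may be arbitrarily large, provided that its coefficients and moduli are small. The restriction on coefficients cannot be dropped, by a theorem of Nguyen and Pak [14].

Here we ask about the third kind: *does a large modulus behave like a large constant, or like a large coefficient?*

The question arises as soon as the bribers compete for a parliament. Suppose that $n$ voters fill $H$ seats by Hamilton's method. A party with $v$ votes gets $\lfloor Hv/n\rfloor$ seats, and the remaining seats go to the largest remainders. Written directly, this rule needs a large coefficient $H$ and a large modulus $n$, a combination that we show to be intractable in general. After rescaling the variables, it needs only two large moduli, and we show that two large moduli are always tractable for decision and linear minimization.

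**Our Contributions.** **(1)** We extend the theorem of [12] to formulas with large moduli. For convex objectives the moduli must be close to a divisibility chain. For linear objectives each modulus may also have one unrelated partner (Theorem 1). **(2)** We prove matching lower bounds (Theorem 2). They yield two complete classifications, one by the divisibility pattern of the moduli and one by the numbers of large coefficients and large moduli (Corollaries 3 and 4). **(3)** We obtain a fixed-parameter algorithm for multi-round campaigning under Hamilton's method (Theorem 5).

### 1.1 Related Work

Nguyen and Pak [14] proved that short sentences with large coefficients are hard for each level of the polynomial hierarchy. We borrow their idea of choosing a continued fraction whose convergents have prescribed residues. Bogart, Goodrick, Nguyen, and Woods [2] showed that two large coefficients suffice for NP-hardness. One large coefficient is tractable, by work of Bogart, Goodrick, and Woods [3] and of Mansutti and Starchak [13]. A modulus can be simulated by a coefficient, but this places two large moduli in the hard case of [2].

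The closest structural results concern the real numbers. Hieronymi [9] proved that $(\mathbb R,<,+,\mathbb Z,\theta\mathbb Z)$ is decidable for quadratic $\theta$, and that it interprets monadic second-order logic of one successor for irrational $\theta$. Hieronymi, Ma, Oei, Schaeffer, Schulz, and Shallit [10] showed that these structures are uniformly $\omega$-automatic, using an adder for Ostrowski numeration [1]. Three discrete subgroups with rationally independent generators define multiplication [11].

Our decision procedure for exactly two moduli is a finite counterpart of [10], from which we take the use of Ostrowski digits, and Lemma 5 is a finite counterpart of the interpretation in [9]. Those papers do not treat optimization or families of moduli related by divisibility. In particular, three independent moduli are not needed for our hardness result: two of the three may divide one another.

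Bredereck et al. [4] study bribery by a single agent under apportionment methods, including the largest remainder method. Our application has an opponent and several rounds.

## 2 Two Large Moduli Are Fixed-Parameter Tractable

We write $[a,b]$ for an interval of integers and $[n]=[1,n]$. A formula is built from the atoms above by Boolean connectives and quantifiers over $\mathbb Z$. Moduli are positive, and all numbers are written in binary.

Let $\mathsf L(\varphi)$ be the number of atoms, connectives, quantifiers, and variables of $\varphi$. Let $\gamma(\varphi)$ be the largest absolute value of a coefficient, taken to be at least 1. The parameter $\alpha(\varphi)$ of [12] is the maximum of $\gamma(\varphi)$ and all moduli. We consider the following problem.

> **Presburger arithmetic minimization**
>
> **Input:** A formula $\varphi(\mathbf x)$ with $d$ free variables, an integer $R\geq 0$, and a function $f:\mathbb R^d\to\mathbb R$.
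>
> **Find:** A satisfying assignment in $[-R,R]^d$ that minimizes $f$, or report that there is none.

The case $d=0$ is the *decision* problem. Quantified variables are never restricted to the box. A linear $f$ is given by integer coefficients of arbitrary size. A convex $f$ is given by an oracle, as in convex integer minimization [5, 8], and we only ever compose it with integer linear maps. FPT means solvable in time $g(k)\cdot\mathrm{poly}(\text{input size})$, where $k$ is the parameter and $g$ is computable.

**Fact 1** (Koutecký and Talmon [12]). *For convex $f$, Presburger arithmetic minimization is FPT parameterized by $\mathsf L+\alpha$.*

We replace the size of the moduli by their distance from dividing each other.

**Definition.** Let $\delta(p,q)=\min(p,q)/\gcd(p,q)$. We call $p$ and $q$ *comparable* if $\delta(p,q)=1$, that is, if one divides the other. For $i\in\{0,1\}$, let $\kappa_i(\varphi)$ be the least integer $h\ge1$ such that, for every modulus $p$ of $\varphi$, at most $i$ moduli $q$ of $\varphi$ have $\delta(p,q)>h$.

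Thus $\kappa_1\le\kappa_0\le\alpha$. If all moduli but one are at most $h$, then $\kappa_0\le h$. If all but two are at most $h$, then $\kappa_1\le h$.

**Theorem 1.** *Presburger arithmetic minimization is FPT*

* *(a) parameterized by $\mathsf L+\gamma+\kappa_0$, for convex $f$;*
* *(b) parameterized by $\mathsf L+\gamma+\kappa_1$, for linear $f$. This includes the decision problem.*

**Remark.** The proof trades a few large moduli for many large constants. We build a numeration system in which, for an incomparable pair $p<q$, the multiples of $p$ vanish below a certain position and the multiples of $q$ are signed palindromes around that position. Carries are bounded, so a radix times a carry can be treated as a constant. Folding each palindrome turns the formula into a narrow branching program, and Fact 1 applies to each of its edges.

### 2.1 Rounding the Moduli

**Lemma 1.** *Let $i\in\{0,1\}$ and $h=\kappa_i(\varphi)$. In FPT time one can compute an equivalent formula of the same length with $\kappa_i=1$ and with coefficients at most $(h!)^{\mathsf L}\gamma$ in absolute value.*

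*Proof.* Draw an arc from a modulus $p$ to a modulus $q$ if $p\mid h!\,q$. Let $q^*$ be the least common multiple of all moduli from which $q$ is reachable, including $q$. There are at most $\mathsf L$ moduli, so $q\mid q^*\mid (h!)^{\mathsf L}q$. Multiply every congruence modulo $q$, together with its modulus, by $q^*/q$.

If $p\le q$ and $\delta(p,q)\le h$, there is an arc from $p$ to $q$, and hence $p^*\mid q^*$. So every new modulus is incomparable with at most $i$ others. ∎

Assume from now on that $\kappa_1=1$. Partition the moduli into *levels*, namely the incomparable pairs and the remaining singletons. A third modulus is comparable with both members of a pair and cannot lie between them in the divisibility order. It therefore divides both or is a multiple of both. Consequently the levels can be ordered so that every modulus divides all moduli of later levels.

### 2.2 A Numeration System

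We construct *weights* $1=w_0\le w_1\le\dots\le w_N$ satisfying

$$w_{j+1}=t_jw_j+e_jw_{j-1}\qquad(0\le j<N),\tag{1}$$

with integer *radices* $t_j\ge1$, flags $e_j\in\{0,1\}$, and $e_0=e_N=0$. Position $j$ is a *break* if $e_j=0$. By (1), the weight of a break divides all later weights. The breaks split $[0,N-1]$ into *runs*, each beginning at a break.

Process the levels in order, maintaining that the last weight divides all unprocessed moduli. For a singleton $\{m\}$, append the weight $m$ by a run of length one.

For a pair $p<q$, run the Euclidean algorithm:

$$r_0=q,\quad r_1=p,\quad r_{i-1}=u_ir_i+r_{i+1}\ \ (i\in[n]),\quad r_n=\gcd(p,q),\quad r_{n+1}=0.$$

Let the sequences $k_i$ and $k'_i$ both obey $x_{i+1}=u_ix_i+x_{i-1}$, starting from $(k_0,k_1)=(0,1)$ and $(k'_0,k'_1)=(1,0)$. The usual identities of the extended Euclidean algorithm are

$$k'_iq=k_ip+(-1)^ir_i,\qquad k'_{n+1}q=k_{n+1}p=\operatorname{lcm}(p,q).\tag{2}$$

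Append, by three runs, the weights

$$r_n;\qquad r_{n-1},\dots,r_1=p;\qquad k_2p,\dots,k_{n+1}p.$$

Let $\pi$ be the position of $r_1$. Both $\pi$ and $\pi+n$ are breaks, and $w_{\pi+n}=\operatorname{lcm}(p,q)$. For $i\in[2,n]$, the positions $\pi-i+1$ and $\pi+i-1$ have weights $r_i$ and $k_ip$, and *both have radix $u_i$*. We join these two positions into one *block*. Every other position is a block by itself.

The construction takes polynomial time and produces $\rho\le2\mathsf L$ runs. Every modulus is the weight of a break, except possibly the larger member of a pair.

A *string* is a vector $\mathbf z\in\mathbb Z^{N+1}$, with value $\operatorname{val}(\mathbf z)=\sum_jz_jw_j$. It is *admissible* if $0\le z_j\le t_j$ for all $j<N$. Every integer $x$ is the value of an admissible string. To see this, take $z_N=\lfloor x/w_N\rfloor$ and expand the remainder greedily, using $w_{j+1}\le(t_j+1)w_j$. We will not need representations to be unique.

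**Lemma 2.** *Let $X$ be $\mathbb Z_{\ge0}$, or $m\mathbb Z$ for a modulus $m$ of $\varphi$. Then $X=\operatorname{val}(Y)$ for a set $Y$ of strings with $|y_j|\le t_j$ for $j<N$. The set $Y$ is defined by imposing, on each block separately, $O(1)$ linear constraints with coefficients $\pm1$.*

*Proof.* For $\mathbb Z_{\ge0}$, take the admissible strings with $y_N\ge0$. If $m=w_j$ for a break $j$, take the admissible strings that vanish below $j$. In both cases the greedy expansion shows that all of $X$ is attained.

For the larger member $q$ of a pair, impose

* $y_j=0$ for $j\le\pi-n$ and for $j=\pi$;
* $0\le y_j\le t_j$ for $\pi<j<N$;
* $y_{\pi-i+1}=(-1)^iy_{\pi+i-1}$ for $i\in[2,n]$.

By (2), such a string has value $q\sum_{i=2}^ny_{\pi+i-1}k'_i$ plus a multiple of $\operatorname{lcm}(p,q)$.

Conversely, let $q\mid x$. Greedy expansion at the positions $N,\dots,\pi+n$ leaves a remainder $qx'$ with $0\le x'<k'_{n+1}$. We have $k'_2=1$ and $k'_{i+1}\le(u_i+1)k'_i$ for $i\ge2$. Greedy expansion of $x'$ in $k'_n,\dots,k'_2$ therefore gives the required digits $y_{\pi+i-1}\in[0,u_i]$. ∎

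**Lemma 3.** *Let $C\geq 1$ be an integer, let $K=8^\rho C$, and suppose $|z_j|\le Ct_j$ for all $j<N$. Then $\operatorname{val}(\mathbf z)=0$ if and only if there are* carries *$c_0,\dots,c_{N-1}\in[-K,K]$ with*

$$z_j=t_jc_j+e_{j+1}c_{j+1}-c_{j-1}\qquad(j\in[0,N]),\tag{3}$$

*where terms with a carry index outside $[0,N-1]$ are omitted.*

*Proof.* By (1), the right-hand sides of (3), weighted by $w_j$, sum to zero. Hence (3) implies $\operatorname{val}(\mathbf z)=0$. Conversely, equations $N,\dots,1$ determine integers $c_{N-1},\dots,c_0$ in turn. If $\operatorname{val}(\mathbf z)=0$, equation $0$ then follows. It remains to bound these integers.

Consider one run and renumber its positions $1,\dots,s$. Let $c'$ be the last carry of the previous run, or $0$ for the first run, and let $D=C+|c'|$. After moving $c'$ to the left, the equations of the run read

$$y_i=t_ic_i+c_{i+1}-c_{i-1},\qquad |y_i|\le Dt_i,$$

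with the convention $c_0=c_{s+1}=0$. Define

$$F_0=0,\ F_1=1,\ F_{i+1}=t_iF_i+F_{i-1};\qquad G_{s+1}=0,\ G_s=1,\ G_{i-1}=t_iG_i+G_{i+1}.$$

For $j\in[s]$, the following sums telescope:

$$A:=\sum_{i\le j}F_iy_i=F_{j+1}c_j+F_jc_{j+1},\qquad B:=\sum_{i>j}(-1)^{i-j-1}G_iy_i=G_jc_{j+1}-G_{j+1}c_j.$$

Also $\sum_{i\le j}t_iF_i=F_{j+1}+F_j-1$ and $\sum_{i>j}t_iG_i=G_j+G_{j+1}-1$. Thus $|A|\le2DF_{j+1}$ and $|B|\le2DG_j$, and

$$(F_{j+1}G_j+F_jG_{j+1})\,|c_j|=|G_jA-F_jB|\le4DF_{j+1}G_j.$$

So $|c_j|\le4D$. By induction, the carries of the $i$-th run have absolute value at most $8^iC$. ∎

### 2.3 Reading One Block at a Time

Order the blocks $\mathcal B_1,\dots,\mathcal B_T$ by their smallest positions. Each palindrome is then read from the outside inward. Different palindromes occupy disjoint intervals, so every union $\mathcal B_1\cup\dots\cup\mathcal B_i$ consists of at most two intervals, the first starting at $0$.

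A *program* has layers of nodes numbered $0,\dots,T$, some initial nodes in layer $0$, and some final nodes in layer $T$. Each pair $u,v$ of nodes in layers $i-1,i$ has a *guard* $\theta_{uv}$. This is a PA formula without congruences, possibly false, whose free variables are the digits of the input strings in block $\mathcal B_i$. The program accepts a tuple of strings if all guards hold along some path from an initial node to a final node.

A program *computes* $\psi$ if it accepts a tuple of admissible strings exactly when their values satisfy $\psi$. It is *small* if the number of nodes per layer, and $\mathsf L+\gamma$ of every guard, are bounded by a computable function of $\mathsf L(\varphi)+\gamma(\varphi)$.

**Lemma 4.** *A small program computing $\varphi$ can be built in FPT time.*

*Proof.* Write $\varphi$ using $\vee,\neg,\exists$, and use structural induction.

**Atoms.** An atom says that $b-\mathbf a\mathbf x\in X$, for a set $X$ from Lemma 2. Let $\boldsymbol\xi_i$ be the input string for $x_i$, and let $\mathbf b$ be an admissible string for $b$. The atom holds if and only if, for some $\mathbf y\in Y$, the string

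$$\mathbf z=\mathbf b-\sum_ia_i\boldsymbol\xi_i-\mathbf y$$

has value zero. Lemma 3 applies with $C=\mathsf L\gamma+2$.

Call a carry *live* at layer $i$ if it occurs both in an equation (3) indexed inside $\mathcal B_1\cup\dots\cup\mathcal B_i$ and in one indexed outside it. The carry $c_j$ occurs only in equations $j-1,j,j+1$, and the union has at most three boundaries. So at most six carries are live. The nodes of layer $i$ are the assignments of values in $[-K,K]$ to the live carries. Layers $0$ and $T$ have one node each, initial and final respectively.

Consider nodes $u,v$ in layers $i-1,i$. If they disagree on a common carry, their guard is false. Otherwise it is a disjunction over all ways of extending them, with values in $[-K,K]$, to the carries in the equations of $\mathcal B_i$. Each disjunct says that there exist digits $y_j$, $j\in\mathcal B_i$, satisfying these equations and the constraints of Lemma 2.

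Within a disjunct, $t_jc_j$ is a constant, so the program is small. A carry that occurs in two blocks is live at all layers between them. The choices along a path therefore combine into one solution of (3), and every solution gives such a path.

**Disjunction.** Take the disjoint union of the two programs.

**Existential quantification.** In each guard, existentially quantify the digits of the variable and require them to be admissible. This is correct because admissibility constrains each digit separately and every integer has an admissible string.

**Negation.** Use the subset construction, as for symbolic automata [6]. For subsets $U,V$ of layers $i-1,i$, the new guard is

$$\bigwedge_{v\in V}\ \bigvee_{u\in U}\theta_{uv}\ \wedge\ \bigwedge_{v\notin V}\neg\bigvee_{u\in U}\theta_{uv}.$$

Start from the set of all initial nodes, and declare final the sets that contain no old final node.

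Each operation increases the width and the guard lengths by a computable function of their previous bounds. None changes the number of layers or introduces a large coefficient. ∎

*Proof of Theorem 1.* Apply Lemma 1, conjoin the box constraints to $\varphi$, and apply Lemma 4. Add to the guards that the input digits are admissible and that the top digits lie in $[-R,R]$. Greedy strings of points in the box meet these conditions. The values of the accepted tuples are now exactly the feasible assignments, and all input digits lie in a box of polynomial bit size.

(a) There are no pairs, so $T\le\mathsf L+1$. Take the disjunction, over all paths from an initial to a final node, of the conjunction of their guards. This formula has bounded $\mathsf L+\alpha$. The objective is convex in the digits, since $\operatorname{val}$ is linear. Apply Fact 1.

(b) A linear objective is a sum over the blocks of linear functions of their digits. For every edge, use Fact 1 to minimize the corresponding summand subject to the guard, and delete the edge if the guard is unsatisfiable. Different blocks have disjoint variables. A shortest path from an initial to a final node in this layered graph therefore gives an optimal assignment. If there is no such path, the instance is infeasible. ∎

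## 3 Three Large Moduli Are Hard

**Theorem 2.** *In (a)–(c), all coefficients of the formulas lie in $\{0,\pm1\}$.*

* *(a) For formulas of constant length with two moduli, minimizing $|\mathbf c\mathbf x-b|$, with $\mathbf c$ and $b$ given in binary, is NP-hard. It is NP-hard even to decide whether the minimum is zero.*
* *(b) Unless $\mathsf P=\mathsf{NP}$, sentences with two moduli cannot be decided in time $g(\mathsf L)\cdot\mathrm{poly}(\text{input size})$ for any elementary function $g$.*
* *(c) For every $s$ there is a constant $L_s$ such that deciding sentences of length at most $L_s$ with three moduli of the form $q,\ p,\ pM$ is $\Sigma_s^{\mathsf P}$-hard.*
* *(d) The conclusion of (c) also holds for sentences with a single modulus and with coefficients in $\{0,\pm1,\pm\lambda\}$, where $\lambda$ is part of the input.*

**Remark.** Fact 1 holds with an elementary function, because Cooper's quantifier elimination takes triply exponential time [15] and can be run with the constants replaced by free variables. Part (b) shows that the tower of exponentials arising in Lemma 4 cannot be reduced to a fixed height unless P = NP. All four parts use one construction: two moduli let us quantify over the subsets of a long list, and a third lets us attach arbitrary numbers to its elements.

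### 3.1 Defining Subsets

Given integers $u_1,\dots,u_n\ge10$, define new sequences by

$$k_0=0,\ k_1=1,\ k_{i+1}=u_ik_i-k_{i-1};\qquad r_{n+1}=0,\ r_n=1,\ r_{i-1}=u_ir_i-r_{i+1}.$$

These are the recurrences of a Hirzebruch–Jung continued fraction. Put $q=r_0$, $p=r_1$, and $\mathbf v_i=(k_i,r_i)$. Then $\gcd(p,q)=\gcd(r_n,r_{n+1})=1$. For $i\in[0,n]$, induction gives

$$k_{i+1}\ge9k_i,\qquad r_i\ge9r_{i+1},\qquad k_{i+1}r_i-k_ir_{i+1}=q.\tag{4}$$

In particular $k_{n+1}=q$. The lattice

$$\Lambda=\{(k,r)\in\mathbb Z^2: r\equiv pk \pmod q\}$$

has the basis $\mathbf v_0,\mathbf v_1$. By the recurrences, every pair $\mathbf v_i,\mathbf v_{i+1}$ is a basis. For $I\subseteq[n]$, let $\mathbf v_I=\sum_{i\in I}\mathbf v_i$.

Write $k(\mathbf x)$ and $r(\mathbf x)$ for the coordinates of a point. A *lattice formula* is a first-order formula whose variables range over $\Lambda$. It may use addition, subtraction, constants from $\Lambda$, and the comparisons $k(\mathbf x)\le k(\mathbf y)$ and $r(\mathbf x)\le r(\mathbf y)$.

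**Lemma 5.** *There are lattice formulas, independent of $n$ and the $u_i$, that define*

1. *the set $\{\mathbf v_1,\dots,\mathbf v_n\}$, ordered by index;*
2. *the set $S=\{\mathbf v_I:I\subseteq[n]\}$;*
3. *the relation $i\in I$ between $\mathbf v_i$ and $\mathbf v_I$.*

*Proof.* The slopes of $\mathbf v_0,\dots,\mathbf v_{n+1}$ decrease from $\infty$ to $0$, so the cones spanned by consecutive vectors cover the nonnegative quadrant. Consecutive vectors form a basis. Hence every nonzero lattice point in the quadrant is coordinatewise at least some $\mathbf v_i$. No $\mathbf v_i$ dominates another, so they are exactly the minimal nonzero lattice points of the quadrant. This defines them, and $k$ orders them by index. The two extreme vectors are recognized by a zero coordinate.

For $i\in[0,n]$, call $\mathbf y\in\Lambda$ an *$i$-cut* of $\mathbf x$ if

$$0\le k(\mathbf y)\le2k_i\qquad\text{and}\qquad0\le r(\mathbf x-\mathbf y)\le2r_{i+1}.$$

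This is a fixed lattice formula in $\mathbf x,\mathbf y,\mathbf v_i,\mathbf v_{i+1}$.

A point has at most one $i$-cut. Indeed, the difference $(k,r)$ of two cuts satisfies $|k|\le2k_i$ and $|r|\le2r_{i+1}$. By (4), its determinant with either $\mathbf v_i$ or $\mathbf v_{i+1}$ has absolute value at most

$$\left(\tfrac29+\tfrac2{81}\right)k_{i+1}r_i<\tfrac{80}{81}k_{i+1}r_i\le q.$$

Both determinants are multiples of $q$. So both vanish, and the difference is zero.

By (4) and the geometric series, $\mathbf v_{I\cap[1,i]}$ is an $i$-cut of $\mathbf v_I$. Thus every $\mathbf x\in S$ has the following properties: its $0$-cut is $\mathbf 0$, its $n$-cut is $\mathbf x$, and for each $i\in[n]$ its $(i-1)$-cut $\mathbf y$ and its $i$-cut $\mathbf y'$ exist and satisfy $\mathbf y'-\mathbf y\in\{\mathbf 0,\mathbf v_i\}$. Conversely, these properties imply $\mathbf x\in S$ by telescoping. They are expressed by quantifying over three consecutive vectors $\mathbf v_{i-1},\mathbf v_i,\mathbf v_{i+1}$. Finally, $i\in I$ if and only if $\mathbf y'-\mathbf y=\mathbf v_i$. ∎

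To pass to PA, represent $(k,r)\in\Lambda$ by $(X,Y)=(pk,r)$. The representatives are exactly the solutions of

$$X\equiv0\pmod p,\qquad X\equiv Y\pmod q.\tag{5}$$

Addition and both comparisons are preserved. So a lattice formula becomes a PA formula with moduli $p,q$, longer by only a constant factor. Auxiliary variables for repeated summands keep all coefficients in $\{0,\pm1\}$.

### 3.2 The Reductions

*Proof of Theorem 2.* We begin with (b). Frick and Grohe [7] proved that, unless $\mathsf P=\mathsf{NP}$, monadic second-order sentences of size $k$ cannot be evaluated on words of length $n$ in time $g(k)\cdot\mathrm{poly}(n)$ with $g$ elementary.

Given such a word, take all $u_i=10$. Represent position $i$ by $\mathbf v_i$, a set variable by a point of $S$, and the set of positions of each letter by a constant in $S$. Lemma 5 and (5) give an equivalent PA sentence of length $O(k)$ whose numbers have $O(n)$ bits. This proves (b).

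**Encoding a quantified formula.** For the other parts we may take $s$ odd. Evaluating a 3-CNF formula preceded by $s$ alternating quantifier blocks $\exists\forall\cdots\exists$ is $\Sigma^{\mathsf P}_s$-complete [16]. Replace each clause $l_1\vee l_2\vee l_3$ by the equation

$$l_1+l_2+l_3-y-y'-1=0.$$

Here $\neg x$ is read as $1-x$, and $y,y'$ are fresh 0/1 variables in the last block. Every left-hand side lies in $[-3,2]$. Adding the equations with distinct powers of $10$ as weights therefore gives a single equivalent equation. Drop the variables whose coefficient is zero and number the others from $2$, block by block. The equation becomes

$$\sum_{i=2}^n\sigma_i\varepsilon_i=\beta,\qquad\varepsilon_i\in\{0,1\},\quad\sigma_i\ne0,$$

and the quantifier blocks become intervals $J_1,\dots,J_s$. Put $\sigma_1=\sigma_{n+1}=1$ and

$$M=1+\Big(|\beta|+\sum_i|\sigma_i|\Big)\prod_i|\sigma_i|.$$

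Every $\sigma_i$ is invertible modulo $M$, and the equation holds if and only if it holds modulo $M$.

We have $k_1=\sigma_1$. If $k_i\equiv\sigma_i\pmod M$, invertibility lets us choose $u_i\in[10,M+9]$ so that $k_{i+1}=u_ik_i-k_{i-1}\equiv\sigma_{i+1}\pmod M$. This takes polynomial time, and all numbers have $O(n\log M)$ bits. For $I\subseteq[2,n]$ we obtain

$$\sum_{i\in I}\sigma_i=\beta\iff k(\mathbf v_I)\equiv\beta\pmod M.$$

By Lemma 5, the set $S_j=\{\mathbf v_I:I\subseteq J_j\}$ has a definition of constant length, with constants marking the ends of $J_j$. The given quantified formula is true if and only if

$$\exists\mathbf x_1\in S_1\ \forall\mathbf x_2\in S_2\cdots\exists\mathbf x_s\in S_s:\quad k(\mathbf x_1+\dots+\mathbf x_s)\equiv\beta\pmod M.\tag{6}$$

**Part (c).** Use the representation (5). The congruence in (6) becomes $X_1+\dots+X_s\equiv p\beta\pmod{pM}$.

**Part (a).** Take $s=1$. The formula has free variables $X,Z$ and says that, for some $Y$, the pair $(X,Y)$ represents a point of $S_1$. It leaves $Z$ unconstrained, and its only moduli are $p,q$. Let $R=pq+|\beta|$ and

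$$f(X,Z)=|X-pMZ-p\beta|.$$

Since $0\le k(\mathbf v_I)<q$, the box contains all satisfying assignments with $f=0$. So the minimum is zero if and only if (6) holds.

**Part (d).** We have $q=k_{n+1}\equiv1\pmod M$. Choose $\lambda\in[qM]$ with $\lambda\equiv p\pmod q$ and $\lambda\equiv0\pmod M$. Then $\gcd(\lambda,q)=1$ and $\gcd(\lambda,qM)=M$. Represent lattice points by their own coordinates, and use

$$(k,r)\in\Lambda\iff\exists y\,\big(y=r-\lambda k\ \wedge\ \lambda y\equiv0\pmod{qM}\big),$$

$$k\equiv\beta\pmod M\iff\exists y\,\big(k-\lambda y\equiv\beta\pmod{qM}\big).$$

The second equivalence is the gcd device of [2, Lemma 2.4]. Now (6) has the single modulus $qM$ and the required coefficients. ∎

### 3.3 The Classification

A *pattern* is a finite partially ordered set $P$. A formula *follows* $P$ if all its moduli lie in the image of a map $\nu:P\to\mathbb Z_{>0}$ such that $x\le y$ implies $\nu(x)\mid\nu(y)$. So a pattern promises certain divisibilities and does not forbid others.

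**Corollary 3.** *Fix a pattern $P$ and consider the formulas that follow it, parameterized by $\mathsf L+\gamma$.*

1. *If $P$ is a chain, convex minimization is FPT.*
2. *If $P$ is not a chain, but each element is incomparable with at most one other, then decision and linear minimization are FPT. Their parameter dependence is not elementary unless $\mathsf P=\mathsf{NP}$, and convex minimization is NP-hard for a constant parameter value.*
3. *Otherwise, for every $s$, decision is $\Sigma_s^{\mathsf P}$-hard for a parameter value depending only on $s$.*

*Proof.* In the first case $\kappa_0=1$, and in the second $\kappa_1=1$, so Theorem 1 applies.

For the lower bounds in the second case, assign $p$ and $q$ to two incomparable elements. In the third case, some $x$ is incomparable with two distinct elements $y,z$, which we name so that $z\not<y$. Assign $q,p,pM$ to $x,y,z$. In both cases, let $\nu(w)$ be the least common multiple of the numbers assigned to elements $\le w$, or $1$ if there are none. This extends the assignment and respects $P$, so Theorem 2 applies. ∎

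We can also classify by counting large numbers. Suppose that all coefficients and moduli are at most $h$ in absolute value, except for at most $i$ coefficient values (up to sign) and $j$ moduli. Each exceptional value may occur many times.

**Corollary 4.** *For fixed $i,j$, the complexity with parameter $\mathsf L+h$ is as follows. The hardness results hold for constant parameter values, which in the last row depend on $s$.*

| $(i,j)$ | Decision and linear minimization | Convex minimization |
|---|---|---|
| $(0,0),\ (0,1),\ (1,0)$ | FPT | FPT |
| $(0,2)$ | FPT | NP-hard |
| all others | $\Sigma_s^{\mathsf P}$-hard for every $s$ | $\Sigma_s^{\mathsf P}$-hard for every $s$ |

*Proof.* Theorems 1 and 2 cover $i=0$, and Theorem 2(d) covers $i,j\ge1$. It also covers $i\ge2$, because a congruence modulo $m$ can be written with a quantifier and the coefficient $m$.

The case $(1,0)$ is a consequence of [13, Theorem 2]. That theorem gives effective quantifier elimination for PA with multiplication by one parameter $\lambda$, in the language extended by the functions $x\mapsto\lfloor x/|g(\lambda)|\rfloor$ for integer polynomials $g$. Rewrite the congruences using quantifiers, replace the constants by free variables, and eliminate all quantifiers. This takes time depending only on $\mathsf L+h$.

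Now substitute the actual numbers. Replace each floor term by a new variable determined by two inequalities, and pass to disjunctive normal form. We obtain boundedly many convex integer programs in bounded dimension, which are solvable in FPT time [5, 8]. ∎

## 4 Optimal Strategies in Parliamentary Elections

### 4.1 The Model

**Societies and moves.** We use the model of [12] with two bribers, $m$ parties, and $n\geq 1$ voters. A society $\mathbf s$ lists the number of voters with each of the $m!$ preference orders. A move $\mathbf m$ specifies, for each ordered pair of distinct orders, how many voters pass from the first to the second. It changes the society by a vector $\Delta(\mathbf m)$, which is linear in $\mathbf m$. Its cost is $\mathbf c\mathbf m$, where $\mathbf c$ lists the swap distances, all in $[m^2]$.

A move is *legal* for a budget $B$ if $\mathbf m\ge\mathbf 0$, $\mathbf s+\Delta(\mathbf m)\ge\mathbf 0$, and $\mathbf c\mathbf m\le B$. The bribers alternate for $\ell$ rounds, with a given budget for each turn.

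**Hamilton's method.** At the end, let $v_i$ voters rank party $i$ first. It receives $\lfloor Hv_i/n\rfloor$ of the $H$ seats. The remaining seats go, one each, to the parties with the largest remainders $Hv_i\bmod n$, with ties resolved in favor of smaller indices. There is no electoral threshold. The first briber wins if a given coalition $A\subseteq[m]$ gets at least $H^*$ seats.

### 4.2 Computing a Strategy

**Theorem 5.** *In this model, deciding whether the first briber has a winning strategy, and finding a cheapest first move of one, is FPT parameterized by $m+\ell$. The society, the budgets, $H$, and $H^*$ may be given in binary.*

*Proof.* Each intermediate society is an affine expression in the preceding moves. Let $\mathrm{Legal}_i$ say that the $i$-th move is legal. The winning first moves $\mathbf m_1$ are those satisfying

$$\mathrm{Legal}_1\wedge\forall\mathbf m_2\big(\mathrm{Legal}_2\to\exists\mathbf m_3(\mathrm{Legal}_3\wedge\cdots\forall\mathbf m_{2\ell}(\mathrm{Legal}_{2\ell}\to\mathrm{Win})\cdots)\big).$$

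Replace every move variable by a variable standing for $H$ times its value, restricted to multiples of $H$. Multiply the initial society and the budgets by $H$. The legality constraints keep their coefficients. The quantity $V_i=Hv_i$ becomes an affine expression with coefficients in $\{0,\pm1\}$.

Let $\mathrm{Win}$ say that there are integers $F_i,R_i,E_i$, for $i\in[m]$, such that

* $V_i=F_i+R_i$, $\ F_i\equiv0\pmod n$, and $0\le R_i<n$;
* $E_i\in\{0,n\}$ and $\sum_i(F_i+E_i)=Hn$;
* whenever $E_i=n$ and $E_j=0$, we have $R_i\ge R_j$, strictly so if $i>j$;
* $\sum_{i\in A}(F_i+E_i)\ge H^*n$.

The first three conditions hold exactly when $F_i/n$ is the initial number of seats of party $i$ and $E_i/n$ indicates its extra seat. The length and coefficients of the whole formula are bounded in terms of $m+\ell$. Its only moduli are $H$ and $n$, so $\kappa_1=1$. Apply Theorem 1(b) to the cost of the first move, with $R$ equal to $H$ times the first budget. ∎

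**Remark.** Theorem 1(b) also handles bribery in bulk. In the two-briber Borda model of [12], give each briber a lot size that must divide every entry of that briber's moves. This adds two moduli, so the problem remains FPT in $m+\ell$ for arbitrary lot sizes.

## 5 Discussion and Outlook

A large modulus lies strictly between a large constant and a large coefficient. Assuming $\mathsf P\ne\mathsf{NP}$, and with the other two kinds of numbers treated as in Fact 1, deciding short sentences tolerates any number of large constants, exactly two unrelated large moduli, or exactly one large coefficient. Two questions remain open.

**Other families of moduli.** Corollary 3 classifies promises of divisibility, and other arithmetic promises can also help. For example, the moduli $\lambda,\lambda+1,\lambda+2$ have unbounded $\kappa_1$, but they can be expressed with one large coefficient and are therefore tractable. Is there one parameter that explains both sources of tractability?

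**Hardness of concrete campaigns.** Our lower bounds concern formulas, and we do not claim them for any particular election rule. If the same votes fill two chambers of sizes $H_1$ and $H_2$, rescaling by $H_1H_2$ produces the moduli $H_1H_2$, $nH_1$, and $nH_2$. In general these fall outside Theorem 1. We do not know whether bicameral campaigning under Hamilton's method is NP-hard for constantly many parties and rounds.
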